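# Collapse of Class Subspaces in Error-Correcting Subspace Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Learning Subspace Method (LSM) corrects a recognition error by rotating the true class subspace toward the pattern and the rival subspace away from it. We ask what this does to the angles between the subspaces. For two classes with $p$-dimensional subspaces of $\mathcal R^d$ and matched learning coefficients, an exact identity shows that every correction that does not overshoot makes the subspaces *more similar*. Suppose that only errors are corrected, that patterns are drawn independently, and that no initial principal angle is a right angle. Under the usual decreasing coefficients, the two subspaces then converge with probability one to the same subspace whenever the classes are not separable. If the patterns have a density, both labels are possible everywhere, and the coefficients decay as a power, the error probability exceeds any level below $1/2$ during a positive fraction of the time. Separability does not remove the difficulty. Almost every training set of more than $p(d-p)$ patterns has, for every labeling, an open set of initial states from which LSM with small square-summable coefficients keeps making errors forever with high probability.

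## 1 Introduction

The Learning Subspace Method (LSM) is a classical discriminative design method for subspace recognizers [1]. Its convergence for nonrandom coefficients was studied by Oja and Karhunen [2]. Watanabe and Katagiri [3] pointed out that its relation to the error probability remained unclear. They derived the Minimum Error Learning Subspace method (MELS), a gradient method for a smoothed error count, and observed that its updates closely resemble those of LSM.

That resemblance raises a question about the form of LSM that reacts only to errors. Since the two subspaces are rotated in opposite senses, one expects them to move apart. Do they? And if they do not, does the rule still approach the minimum error situation?

Related behavior is known for other recognizers. The perceptron stops on separable data [4], and its weight vector stays bounded on any finite training set [5]. For learning vector quantization, Biehl, Ghosh and Hammer [6] found that learning only from mistakes performs poorly in a high-dimensional model with two Gaussian classes. These analyses rest on a linear parameter space or on a special distribution. LSM moves on a product of Grassmann manifolds, where its criterion is not convex.

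In this paper we show that, for two classes of equal subspace dimension, the logarithm of the product of the principal cosines obeys the same inequality as the squared norm of a perceptron. This gives a global collapse theorem that holds for every nonseparable distribution. We then describe the error probability during the collapse, and show that the perceptron convergence theorem fails for LSM with square-summable coefficients on almost every sufficiently large training set. Finally we show that collapse is not forced for MELS, nor for three classes. To our knowledge these properties of LSM have not been established before. The product of cosines was used by Zhang and Balzano [7] to compare one estimated subspace with a fixed target; here both subspaces move.

## 2 Subspace Methods with Error Correction

### 2.1 Two-Class Recognition by Subspaces

Patterns $x\in\mathcal R^d$ have unit length and carry the label $y=+1$ (class 1) or $y=-1$ (class 2). Class $s$ has a subspace $\mathcal V_s$ of dimension $p$, where $1\le p<d$, with orthogonal projection $P_s$ and discriminant function $g_s=x^TP_sx$. We put

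$$M=P_1-P_2,\qquad m=y\,x^TMx .$$

A pattern is an *error* if its *margin* $m$ is at most zero. Matrices carry the Frobenius inner product and norm, and $a^-=\max(-a,0)$. For symmetric $H$, define

$$e(H)=\Pr(y\,x^THx\le0),\qquad F(H)=\mathrm E\,(y\,x^THx)^- .$$

Thus $e(M)$ is the error probability. The function $F$ is 1-Lipschitz and positively homogeneous, and $F(H)\le\|H\|\,e(H)$.

Let $\theta_1,\dots,\theta_p$ be the principal angles between $\mathcal V_1$ and $\mathcal V_2$. The *similarity* of the subspaces and its negative logarithm are

$$D=\prod_i\cos^2\theta_i,\qquad \Phi=-\log D .$$

For a projection $P$ of rank $p$, write $P^\perp=I-P$ and

$$\mathcal T_P=\{H=H^T:\ PHP=P^\perp HP^\perp=0\},\qquad Z_P(x)=Pxx^TP^\perp+P^\perp xx^TP .$$

The space $\mathcal T_P$ has dimension $N=p(d-p)$. It contains $Z_P(x)$, and $\langle H,Z_P(x)\rangle=x^THx$ for all $H\in\mathcal T_P$. The following facts are standard consequences of the theory of principal angles.

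**Lemma 1** *Every pair $P_1,P_2$ has a* bisector*, that is, a projection $\bar P$ of rank $p$ with $M\in\mathcal T_{\bar P}$ and $\|\bar P-P_s\|\le\|M\|$ for $s=1,2$. Conversely, every $H\in\mathcal T_P$ with $\|H\|\le1$ is a difference $P_1-P_2$. Moreover,*

$$\tfrac12\|M\|^2\le\Phi\le\frac{\|M\|^2}{2D},\qquad\text{and}\qquad \Phi\le\|M\|^2\ \text{ if }\|M\|\le1. \tag{1}$$

**Proof.** The principal vectors of the two subspaces can be written as $\cos(\theta_i/2)a_i\pm\sin(\theta_i/2)b_i$. Here the $a_i$, together with those $b_i$ for which $\theta_i>0$, are orthonormal. Hence

$$M=\sum_i\sin\theta_i\,(a_ib_i^T+b_ia_i^T),\qquad \|M\|^2=2\sum_i\sin^2\theta_i .$$

Take $\bar P=\sum_i a_ia_i^T$, so that $\|\bar P-P_s\|^2=2\sum_i\sin^2(\theta_i/2)$. The converse follows by reading the formula for $M$ as a singular value decomposition of $P^\perp HP$. For (1), use $\sin^2\theta\le-\log\cos^2\theta\le\tan^2\theta$ and $D\ge1-\|M\|^2/2$. □

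We shall need the quantity

$$\gamma(P)=\min\{F(H):H\in\mathcal T_P,\ \|H\|=1\}.$$

It is continuous in $P$, because nearby projections are conjugate by a rotation close to $I$. The classes are called *nonseparable* if no pair of distinct $p$-dimensional subspaces gives $m\ge0$ almost surely. By Lemma 1, this is equivalent to $\gamma_*=\min_P\gamma(P)>0$, and then $F(M)\ge\gamma_*\|M\|$ for every pair.

### 2.2 The Error-Correcting LSM

Let $k$ be the true class of $x$ and $j$ the other class. An LSM step is

$$\mathcal V_k\leftarrow(I+\mu xx^T)\mathcal V_k,\qquad \mathcal V_j\leftarrow(I-\nu xx^T)\mathcal V_j .$$

We call the coefficients *matched* if these two matrices are inverse to each other. They can then be written as $\exp(\pm\varepsilon xx^T)$, and we call $\varepsilon$ the *gain*.

**The error-correcting LSM (ELSM).** *At iteration $t$, draw a labeled pattern independently from a fixed distribution. If its margin $m_t$ is at most zero, make a matched step with a prescribed gain $\varepsilon_t\in(0,1]$. Otherwise leave both subspaces unchanged.*

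We write $P_s^{(t)},M_t,D_t,\Phi_t$ and $e_t=e(M_t)$ for the values after $t$ iterations, and $\mathcal F_t$ for the history up to that time. Unmatched coefficients are considered in Section 3.4.

A matched step changes $P_1$ by $\varepsilon yZ_{P_1}(x)+O(\varepsilon^2)$ and $P_2$ by $-\varepsilon yZ_{P_2}(x)+O(\varepsilon^2)$, with constants depending only on $d$. Let primes denote the values after the step. Since $Z_P(x)$ is Lipschitz in $P$, the mean $S=(P_1+P_2)/2$ satisfies

$$\|S'-S\|=O(\varepsilon\|M\|+\varepsilon^2). \tag{2}$$

Likewise, if $P_1$ and $P_2$ are within $\rho$ of $P$, then every unit $H\in\mathcal T_P$ satisfies

$$\langle H,M'-M\rangle=2\varepsilon\,y\,x^THx+O(\varepsilon\rho+\varepsilon^2). \tag{3}$$

## 3 Collapse of the Class Subspaces

### 3.1 Effect of One Correction

The whole analysis rests on the following identity.

**Theorem 1** *Let a matched step with gain $\varepsilon>0$ change the margin of the presented pattern from $m$ to $m'$, and the similarity from $D$ to $D'$. Then*

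$$D'\,(1+m\tanh\varepsilon)=D\,(1-m'\tanh\varepsilon). \tag{4}$$

*If $D>0$, then also*

$$2\varepsilon m\le\Phi'-\Phi\le2\varepsilon m+\varepsilon^2. \tag{5}$$

**Proof.** See Appendix A. □

For $D>0$, (4) shows that the similarity increases exactly when $m+m'<0$. A correction therefore brings the subspaces together unless the new margin is at least as large as the old violation. Equation (4) also shows that $D=0$ is preserved, so collapse requires $D_0>0$. In that case ELSM satisfies, for every sequence of patterns,

$$\Phi_t\le\Phi_{t-1}-2\varepsilon_tm_t^-+\varepsilon_t^2 . \tag{6}$$

This is the inequality obeyed by the squared weight norm of a perceptron. Here it holds on the curved parameter space, at any angles below $\pi/2$.

### 3.2 Convergence on Nonseparable Classes

**Theorem 2** *Run ELSM with $D_0>0$.*

*(i) If $\sum\varepsilon_t=\infty$ and $\sum\varepsilon_t^2<\infty$, then with probability one either $M_t\to0$, or every limit point of $(P_1^{(t)},P_2^{(t)})$ is a pair of distinct subspaces for which $m\ge0$ almost surely.*

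*(ii) If, in addition, the classes are nonseparable, then with probability one $P_1^{(t)}$ and $P_2^{(t)}$ converge to the same projection $P_\infty$.*

*(iii) If the classes are nonseparable and the gain is a constant $\varepsilon$, then with probability one*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|M_t\|\le\frac{\varepsilon}{2\gamma_*}.$$

**Proof.** (i) By (6), $\Phi_t-\sum_{i\le t}\varepsilon_i^2$ is nonincreasing. It is bounded below, so $\Phi_t$ has a finite limit $\Phi_\infty$. Put $F_t=F(M_t)=\mathrm E[m_{t+1}^-\mid\mathcal F_t]$. Summing (6) and taking expectations gives

$$2\,\mathrm E\sum_t\varepsilon_tF_{t-1}\le\Phi_0+\sum_t\varepsilon_t^2 . \tag{7}$$

Since $|F_t-F_{t-1}|\le C\varepsilon_t$ for a constant $C$, we have $|F_t^2-F_{t-1}^2|\le2C\varepsilon_tF_{t-1}+C^2\varepsilon_t^2$, which is almost surely summable. Hence $F_t$ converges. Its limit is zero, by (7) and $\sum\varepsilon_t=\infty$.

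If $\Phi_\infty=0$, then $M_t\to0$ by (1). Otherwise every limit point has $\Phi>0$ and $F=0$.

(ii) The second alternative in (i) is now impossible. Moreover, (7) gives $\sum\varepsilon_t\|M_{t-1}\|<\infty$ almost surely, so $S_t$ converges by (2).

(iii) By (6), $2\varepsilon\sum_{t\le T}m_t^-\le\Phi_0+T\varepsilon^2$. Apply the strong law to the bounded martingale differences $m_t^--F_{t-1}$, and use $F_t\ge\gamma_*\|M_t\|$. □

Collapse alone does not show that recognition is poor, because the decisions depend only on the direction of $M_t$. We therefore examine that direction. When $x$ has a density on the unit sphere, $e$ is continuous away from zero and $e(H)+e(-H)=1$ for $H\ne0$. The function

$$e_-(P)=\min\{e(H):H\in\mathcal T_P,\ \|H\|=1\}$$

is then continuous and at most $1/2$. The corresponding maximum is $1-e_-(P)$.

**Theorem 3** *Assume that $x$ has a density on the unit sphere and that $0<\Pr(y=1\mid x)<1$ almost surely. Run ELSM with $D_0>0$, and let $\delta>0$.*

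*(i) Let $\varepsilon_t=at^{-\beta}$ with $0<a\le1$ and $1/2<\beta\le1$. With probability one, $\liminf e_t=e_-(P_\infty)$, and the set of times at which*

$$e_t\ge1-e_-(P_\infty)-\delta$$

*has positive lower density.*

*(ii) There are $c,\varepsilon_0>0$ such that, for every constant gain $\varepsilon\le\varepsilon_0$, the set of times at which $e_t\ge1/2-\delta$ has lower density at least $c$ with probability one.*

**Proof.** See Appendix B. □

Thus, in case (i), the better the recognizer is at its best moments, the worse it is at its worst. In case (ii), reducing the gain does not make the bad times rare. The overlap of the classes may be arbitrarily slight.

### 3.3 Traps in Separable Problems

We call $P$ a *trap* if $\gamma(P)>0$. Traps form an open set. For a finite training set, sampled uniformly, we call $P$ *free* if some $H\in\mathcal T_P$ gives $y_i\,x_i^THx_i>0$ for all training patterns. For a horizon $T\le\infty$, put

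$$\zeta=\|P_1^{(0)}-P\|+\|P_2^{(0)}-P\|+\sum_{t\le T}\varepsilon_t^2 .$$

**Theorem 4** *(i) Let $P$ be a trap and let $\rho>0$ be sufficiently small. There is a constant $C$, independent of the initial state, the gains and $T$, such that on an event of probability at least $1-C\zeta$,*

$$\|P_s^{(t)}-P\|\le\rho\quad(s=1,2)\qquad\text{and}\qquad e_t\ge\gamma(P)/2\qquad\text{for all }t\le T .$$

*If $T=\infty$ and $\sum\varepsilon_t=\infty$, then $M_t\to0$ on this event.*

*(ii) Let $P$ be free for a finite training set, and let $T=\infty$ and $\sum\varepsilon_t=\infty$. If $\zeta$ is sufficiently small, then with probability one ELSM reaches zero training error after finitely many iterations.*

**Proof.** See Appendix C. □

Near a trap, small square-summable gains therefore leave errors forever with high probability. A constant gain $\varepsilon$ leaves them for at least of the order of $\varepsilon^{-2}$ iterations. One might hope that well-separated classes have no traps, but this is not so.

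**Lemma 2** *Suppose that no nonzero quadratic form vanishes almost surely on the patterns. Then every projection of rank $p$ that commutes with $A=\mathrm E[y\,xx^T]$ is a trap.*

**Proof.** For unit $H\in\mathcal T_P$ we have $\mathrm E[y\,x^THx]=\langle A,H\rangle=0$. Hence $F(H)=\frac12\mathrm E|x^THx|>0$. □

Such projections always exist, since $A$ is symmetric. For finite training sets we can give the exact size at which traps appear. Below, projections carry their rotation-invariant probability measure.

**Theorem 5** *For almost every choice of unit vectors $x_1,\dots,x_n$, the following hold.*

*(i) If $n\le p(d-p)$, then for every labeling there are no traps and almost every $P$ is free.*

*(ii) If $n>p(d-p)$, then for every labeling the traps form a nonempty open set.*

*(iii) For every labeling, almost every $P$ is either free or a trap. The measure of the free set, averaged over the $2^n$ labelings, is $2^{1-n}\sum_{i=0}^{N-1}\binom{n-1}{i}$.*

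**Proof.** See Appendix D. □

When $2p\le d$, part (ii) includes training sets whose classes lie arbitrarily close to two orthogonal subspaces.

The usual initialization by principal components can lie exactly at a trap. Take $p=1$ and two equally likely zero-mean Gaussian classes with covariances $\mathrm{diag}(2,1,\lambda)$ and $\mathrm{diag}(2,\lambda,1)$, where $0<\lambda<1$, and normalize the patterns. The second and third axes form a recognizer with error probability $(2/\pi)\arctan\sqrt\lambda$, which can be arbitrarily small.

However, the leading principal axis of both classes is the first axis, and its projection $P$ is a trap by Lemma 2. Reflection of the first coordinate preserves both classes and reverses the sign of $x^THx$ for every $H\in\mathcal T_P$. Hence $e_-(P)=1/2$. By Theorem 4 and the continuity of $e_-$, for each $\delta>0$, ELSM started near $P$ keeps $e_t\ge1/2-\delta$ *for all* $t$ with probability $1-O(\zeta)$.

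### 3.4 Other Coefficients and Comparison with MELS

Exact matching is not essential when the gains are small. Suppose that $\mu_t$ and $\nu_t$ both equal $\varepsilon_t+O(\varepsilon_t^2)$, as in the choice $\mu_t=\nu_t=\varepsilon_t$. Each step then differs from a matched step by $O(\varepsilon_t^2)$, so (2) and (3) are unchanged.

Since $\Phi$ is smooth where $D>0$, the bounds (5) hold up to an additional $O(\varepsilon_t^2)$ as long as $D\ge D_0/2$. If $\sum\varepsilon_t^2$ is small enough in terms of $D_0$, induction shows that $D_t\ge D_0/2$ for all $t$. Under this further condition, Theorems 2(i), 2(ii), 3(i) and 4 hold with the same proofs and different constants.

The MELS update of [3] differs in form from LSM by a factor $P^\perp$, but this factor is not what distinguishes the two methods. Let $U$ be an orthonormal base matrix, and put $w=U^Tx$ and $g=\|w\|^2$. Then

$$(I+\mu xx^T)\,U\,(I+\mu ww^T)^{-1}=\Big(I+\frac{\mu}{1+\mu g}P^\perp xx^T\Big)U .$$

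So the factor only changes the coefficient at second order, as in Balzano's equivalence between Oja's rule and Grassmannian gradient steps [8]. The real difference is that MELS also learns from correctly recognized patterns. By (5), those steps push the subspaces apart.

**Theorem 6** *(i) Consider two-class MELS with a $C^2$ loss function $\ell$ and expected loss $L=\mathrm E\,\ell(-m)$. From an initial state with $L<\ell(0)$, the probability that $M_t\to0$ is $O(\sum\varepsilon_t^2)$.*

*(ii) Extend ELSM to three classes by rotating the true and the winning subspace at each error. There is a problem with $d=2$ and $p=1$, in which every label is possible for every pattern, with the following property. From an open set of initial states, the three subspaces stay a fixed distance apart with probability $1-O(\sum\varepsilon_t^2)$.*

**Proof.** See Appendix E. □

Part (ii) shows that Theorem 2 is not merely a consequence of the fact that equal subspaces minimize $F$. With three classes that fact remains true, but other local minima can prevent the collapse.

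## 4 Conclusions

We have shown that, for two classes of equal subspace dimension and matched coefficients, error correction in LSM draws the class subspaces together. With the usual decreasing gains and nonzero initial similarity, they merge on every nonseparable problem. Under the assumptions of Theorem 3, the error probability keeps returning to the level of guessing or worse. Generic training sets of more than $p(d-p)$ patterns have traps, however well they are separated. These results identify a concrete benefit of the smoothed loss in MELS, namely its use of correctly recognized patterns.

We have not treated unequal subspace dimensions or coefficients that differ at first order. It also remains open whether a constant gain always allows an eventual escape from the traps of a separable problem.

## Appendix

### A Proof of Theorem 1

For arbitrary base matrices,

$$D=\frac{\det(U_k^TU_j)^2}{\det(U_k^TU_k)\,\det(U_j^TU_j)} .$$

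Start from orthonormal $U_k,U_j$. Put $\tilde U_k=\exp(\varepsilon xx^T)U_k$, $\tilde U_j=\exp(-\varepsilon xx^T)U_j$ and $\kappa=\exp(2\varepsilon)$. Then $\tilde U_k^T\tilde U_j=U_k^TU_j$, so the numerator does not change. The two Gram matrices are rank-one modifications of $I$, which gives

$$D=fD',\qquad f=(1-g_k+\kappa g_k)(1-g_j+g_j/\kappa),$$

$$g_k'=\frac{\kappa g_k}{1-g_k+\kappa g_k},\qquad g_j'=\frac{g_j/\kappa}{1-g_j+g_j/\kappa}.$$

Put $a=g_k(1-g_j)$ and $b=g_j(1-g_k)$. Direct expansion gives

$$m=a-b,\qquad fm'=\kappa a-b/\kappa,\qquad f=1-a-b+\kappa a+b/\kappa .$$

Hence

$$f-1=(\kappa-1)(a-b/\kappa),\qquad m+fm'=(\kappa+1)(a-b/\kappa).$$

Since $(\kappa-1)/(\kappa+1)=\tanh\varepsilon$, we obtain $f\,(1-m'\tanh\varepsilon)=1+m\tanh\varepsilon$. Multiplying by $D'$ proves (4).

If $D>0$, then $\Phi'-\Phi=\log f$. Regarding the quantities above as functions of $\varepsilon$, we have

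$$\frac{d\log f}{d\varepsilon}=2m',\qquad \frac{dm'}{d\varepsilon}=2g_k'(1-g_k')+2g_j'(1-g_j')\in[0,1].$$

Two integrations from $\varepsilon=0$ give (5). □

### B Proof of Theorem 3

A nonzero quadratic form is almost surely nonzero, and both labels are possible. Hence the classes are nonseparable, and Theorem 2 applies.

We first show that a nearly collapsed state can be driven to imitate any rule in $\mathcal T_P$. The device is Novikoff's argument [4], applied to a run of labels that happen to agree with that rule.

**Lemma 3** *Given $R>0$ and $\delta\in(0,1)$, there are an integer $B$ and numbers $q,\varepsilon_0>0$ with the following property. Put $\varepsilon=\varepsilon_{t+1}$, and suppose that*

$$\varepsilon\le\varepsilon_0,\qquad \Phi_t\le R^2\varepsilon^2,\qquad \tfrac34\varepsilon\le\varepsilon_{t+i}\le\varepsilon\quad(1\le i\le B).$$

*Then, for each unit $H\in\mathcal T_{P_1^{(t)}}$, with conditional probability at least $q$ given $\mathcal F_t$, we have $|e_{t+i}-e(H)|\le\delta$ for some $0\le i<B$.*

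**Proof.** By compactness and the density assumption, there is $h>0$ such that $\Pr(|x^THx|<h)\le\delta/2$ for all unit symmetric $H$.

Put $\eta=\Pr(y=1\mid x)$, and choose $\eta_0>0$ with $\Pr(\min(\eta,1-\eta)<\eta_0)\le\delta/4$. Then every set $W$ of patterns with probability above $\delta/2$ satisfies

$$\mathrm E[1_W\min(\eta,1-\eta)]\ge q_0:=\eta_0\delta/4 .$$

For a state with difference matrix $M$, let

$$W(M)=\{x:\ |x^THx|\ge h,\ (x^THx)(x^TMx)\le0\}.$$

Call the state *faithful* if $\Pr(W(M))\le\delta/2$. In a faithful state the two quadratic forms have the same strict sign outside a set of probability at most $\delta$, so $|e(M)-e(H)|\le\delta$.

Call a labeled pattern *instructive* if $x\in W(M)$ and $y=\operatorname{sign}(x^THx)$. Such a pattern is an error and satisfies $y\,x^THx\ge h$. In a state that is not faithful, the next pattern is instructive with probability at least $q_0$.

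Choose $B$ so that

$$Bh-\sqrt2R>\sqrt{2(R^2+B)} . \tag{8}$$

During $B$ iterations both projections stay within $O((R+B)\varepsilon)$ of $P_1^{(t)}$. By (3), if $\varepsilon_0$ is small enough, each instructive pattern increases $\langle H,M\rangle$ by at least $h\varepsilon$. If all $B$ patterns were instructive, (1) and (6) would give

$$(Bh-\sqrt2R)\,\varepsilon\le\langle H,M_{t+B}\rangle\le\sqrt{2\Phi_{t+B}}\le\sqrt{2(R^2+B)}\,\varepsilon ,$$

contrary to (8).

Now consider the event that, for each $0\le i<B$, either the state at time $t+i$ is faithful or the following pattern is instructive. Its conditional probability is at least $q=q_0^B$. By the preceding paragraph, one of these states is faithful on this event. □

Next we show that, for a suitable deterministic $R$, the events

$$\mathcal A_t=\{\Phi_t\le R^2\varepsilon_{t+1}^2\}$$

almost surely occur with lower density at least some $c_0>0$.

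For a constant gain $\varepsilon\le\gamma_*$, Theorem 2(iii) shows that $\|M_t\|\le\varepsilon/\gamma_*$ on a set of lower density at least $1/2$. By (1), we can take $R=1/\gamma_*$ and $c_0=1/2$.

For $\varepsilon_t=at^{-\beta}$, (6) gives $D_t\ge\underline D:=D_0\exp(-\sum\varepsilon_i^2)$. By (1), $F(M_t)\ge\gamma'\sqrt{\Phi_t}$, where $\gamma'=\gamma_*\sqrt{2\underline D}$. Put

$$R=\frac1{\gamma'},\qquad r_t=\frac{\sqrt{\Phi_t}}{\varepsilon_{t+1}},\qquad \xi_t=\frac{\sqrt{\Phi_t}-\sqrt{\Phi_{t-1}}}{\varepsilon_t}.$$

By (6) and the concavity of the square root, whenever $r_{t-1}>R$,

$$\mathrm E[\xi_t\mid\mathcal F_{t-1}]\le-\gamma'+\frac1{2r_{t-1}}\le-\frac{\gamma'}2 .$$

By (5) and $|m_t|\le\sqrt{2\Phi_{t-1}}$, we have $|\Phi_t-\Phi_{t-1}|\le(2\sqrt2\,r_{t-1}+1)\varepsilon_t^2$. Considering $r_{t-1}\ge1$ and $r_{t-1}<1$ separately gives $|\xi_t|\le4$. Furthermore,

$$r_t-r_{t-1}=\xi_t+\sqrt{\Phi_t}\,\big(\varepsilon_{t+1}^{-1}-\varepsilon_t^{-1}\big).$$

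The last term tends to zero, because $\Phi_t\to0$ and the expression in parentheses lies between $0$ and $1/a$. Let $J_T$ count the times $t<T$ at which $\mathcal A_t$ occurs. The strong law for bounded martingale differences yields

$$0\le r_T\le r_0+4J_T-\tfrac12\gamma'(T-J_T)+o(T).$$

We can therefore take $c_0=\gamma'/(8+\gamma')$.

Finally, apply Lemma 3 with $H$ maximizing $e$ over the unit sphere of $\mathcal T_{P_1^{(t)}}$. Its conditions on the gains hold for all large $t$ in case (i), and for a small enough gain in case (ii). Let $\mathcal B_t$ be the event that $\mathcal A_t$ occurs and

$$e_{t+i}\ge1-e_-(P_1^{(t)})-\delta\qquad\text{for some }0\le i<B .$$

Then $\mathcal B_t\in\mathcal F_{t+B}$ and $\Pr(\mathcal B_t\mid\mathcal F_t)\ge q\,1_{\mathcal A_t}$. Applying the martingale strong law on each residue class modulo $B$ shows that the events $\mathcal B_t$ have lower density at least $qc_0$. Each time $t+i$ arises from at most $B$ values of $t$, so the resulting times have lower density at least $qc_0/B$.

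This proves (ii), since $e_-\le1/2$. It also proves the density statement in (i), since $e_-(P_1^{(t)})\to e_-(P_\infty)$ and $\delta$ is arbitrary.

The same argument with a minimizing $H$ gives $\liminf e_t\le e_-(P_\infty)$. Conversely, $e_t\ge e_-(\bar P_t)$ for the bisectors $\bar P_t$, and these converge to $P_\infty$. □

### C Proof of Theorem 4

We may assume that $\zeta$ is small, since the bound in (i) is otherwise trivial for large $C$. By (1) and (6),

$$\Phi_0+\sum_{t\le T}\varepsilon_t^2\le\zeta,\qquad \|M_t\|\le\sqrt{2\zeta}\quad(t\le T). \tag{9}$$

(i) Let $\rho$ be so small that $\gamma\ge\gamma_0:=\gamma(P)/2$ within distance $\rho$ of $P$. Assume that $\sqrt{2\zeta}\le\rho/2$ and $\zeta\le\rho/4$. Let $\sigma$ be the first time at which $\|S_t-P\|>\rho/2$.

For $t<\sigma$ and $t\le T$, both projections and their bisector lie within $\|M_t\|$ of $S_t$, and hence within $\rho$ of $P$. Therefore

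$$F(M_t)\ge\gamma_0\|M_t\|. \tag{10}$$

This implies $e_t\ge\gamma_0$; recall that $e_t=1$ if $M_t=0$. Summing (6) up to $\min(\sigma,T)$ and using (9) and (10), we get

$$2\gamma_0\,\mathrm E\sum_{t\le\min(\sigma,T)}\varepsilon_t\|M_{t-1}\|\le\zeta .$$

By (2), the expected length of the path of $S_t$ up to that time is $O(\zeta)$. An exit requires length at least $\rho/4$. By Markov's inequality, an exit within the horizon has probability $O(\zeta)$.

If $T=\infty$ and $\sum\varepsilon_t=\infty$, the proof of Theorem 2 gives $F(M_t)\to0$ almost surely. In the absence of an exit, (10) then gives $M_t\to0$.

(ii) Choose a unit $H\in\mathcal T_P$ with $h=\min_i y_i\,x_i^THx_i>0$. Note that $\varepsilon_t\le\sqrt\zeta$. By (3), if $\rho$ and $\zeta$ are small, every correction made while both projections are within $\rho$ of $P$ increases $\langle H,M\rangle$ by at least $h\varepsilon_t$.

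By (9), the gains of the corrections up to the first exit from this neighborhood sum to at most $2\sqrt{2\zeta}/h$. Each correction moves the projections by $O(\varepsilon_t)$, so for small $\zeta$ there is no exit. Taking expectations gives $\mathrm E\sum_t\varepsilon_te_{t-1}<\infty$.

For a training set of $n$ patterns, $e_t\ge1/n$ until $e_t=0$, after which the state no longer changes. Since $\sum\varepsilon_t=\infty$, zero error is reached with probability one. □

### D Proof of Theorem 5

Put $z_i=y_iZ_P(x_i)\in\mathcal T_P$. Then $P$ is a trap exactly when no nonzero $H\in\mathcal T_P$ satisfies $\langle H,z_i\rangle\ge0$ for all $i$. Equivalently, the origin is interior to the convex hull of the $z_i$, which requires $n\ge N+1$. We shall use the following sufficient condition:

> (∗) If some of the $z_i$ span $\mathcal T_P$ and have a vanishing linear combination with strictly positive coefficients, then $P$ is a trap.

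Indeed, any $H$ with all $\langle H,z_i\rangle\ge0$ must be orthogonal to these spanning vectors.

The matrices $Z_P(x)$ span $\mathcal T_P$ as $x$ varies. The Gram determinant of any $\min(n,N)$ of the $Z_P(x_i)$ is therefore a nonzero analytic function of $(P,x_1,\dots,x_n)$. By Fubini's theorem, for almost every training set and almost every $P$, all such subfamilies are linearly independent.

Fix such a $P$. If it is not free, Gordan's theorem gives a vanishing convex combination of the $z_i$. This combination must involve more than $N$ of them, so $P$ is a trap by (∗).

By Cover's theorem [9], $n$ vectors in general position in $\mathcal R^N$ have exactly $2\sum_{i=0}^{N-1}\binom{n-1}{i}$ labelings that are strictly separable by a hyperplane through the origin. Integration over $P$ proves (iii), and (i) follows as well.

For (ii) it suffices to take $n=N+1$, since adding patterns preserves traps. Note that $n\ge d>p$. Fix the labeling. Rescaling the individual $x_i$ does not affect traps, so we may let them range over $\mathcal R^d$.

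Let $\mathcal I$ be the set of all $(P,x_1,\dots,x_n)$ such that the vectors $a_i=Px_i$ span the range of $P$ and $\sum_i z_i=0$. With $b_i=P^\perp x_i$, the last condition reads

$$\sum_i y_i\,b_ia_i^T=0 .$$

For given $P$ and $(a_i)$, these are $N$ independent linear equations in the $b_i$. Hence $\mathcal I$ is an analytic vector bundle over the set of admissible $(P,a_1,\dots,a_n)$, and its total dimension is

$$N+np+n(d-p)-N=nd .$$

It is connected, because the Grassmann manifold is connected and so is the set of $p\times n$ matrices of rank $p<n$.

The Gram determinant of $z_1,\dots,z_N$ is analytic on $\mathcal I$, and it is not identically zero. To see this, take bases $u_l$ of the range of $P$ and $v_r$ of its kernel. Identify the indices $i\le N$ with the pairs $(l,r)$, and put

$$a_i=u_l,\qquad b_i=y_iv_r,\qquad a_n=\sum_lu_l,\qquad b_n=-y_n\sum_rv_r .$$

This point belongs to $\mathcal I$, and there $z_1,\dots,z_N$ form a basis of $\mathcal T_P$.

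The zero set of the determinant is consequently null in $\mathcal I$. Its image under the smooth map $\mathcal I\to\mathcal R^{nd}$ that forgets $P$ is also null, because the two dimensions agree.

Take any $(x_1,\dots,x_n)$ that lies outside this image and spans $\mathcal R^d$. Let $P$ project onto $p$ orthonormal eigenvectors of $\sum_iy_ix_ix_i^T$. Then $(P,x_1,\dots,x_n)\in\mathcal I$, so the $z_i$ sum to zero and span $\mathcal T_P$. By (∗), $P$ is a trap. Openness follows from the continuity of $\gamma$. □

### E Proof of Theorem 6

Both parts use a standard estimate. Let $L$ be $C^2$ near a compact region of the parameter space. Suppose that in this region the update is $-\varepsilon_tG_t+O(\varepsilon_t^2)$, where $G_t$ is bounded and its conditional mean is a positive multiple of the gradient of $L$. For small gains, Taylor's formula gives, up to the first exit from the region,

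$$L_t\le L_0+Y_t+O\Big(\sum_i\varepsilon_i^2\Big),$$

where $Y_t$ is a martingale with variance $O(\sum\varepsilon_i^2)$. By Kolmogorov's inequality, the probability that $L$ rises by a given positive amount up to that time is $O(\sum\varepsilon_i^2)$.

(i) Apply the estimate on the whole parameter space. If $M_t\to0$, then $L_t\to\ell(0)>L_0$.

(ii) Let $x$ be uniform on the circle, and take reference lines at the angles $0$, $\pi/3$ and $2\pi/3$. Give $x$ the label $k$ of its nearest reference line with probability $1-\alpha$, and each other label with probability $\alpha/2$.

Near the reference configuration, the function $L^\alpha=\mathrm E[\max_sg_s-g_k]$ is smooth, and ELSM makes stochastic gradient steps for it. The three decision boundaries bisect the angles between adjacent lines, and locally they determine the lines. Hence $L^0$ vanishes at the reference configuration and is positive elsewhere in a small ball around it.

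Since $|L^\alpha-L^0|\le\alpha$, for small $\alpha>0$ the values of $L^\alpha$ near the boundary of this ball exceed those near its center by a fixed amount. By the estimate above, from initial states near the center, the probability of ever leaving the ball is $O(\sum\varepsilon_t^2)$. □
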